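\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\addvspace{\medskipamount}\par\noindent{\it Proof}.}
{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1.}}

\begin{document}

\title{Concavity of indirect utility and the Bellman equation\\
under non-convex portfolio constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We prove that in a Brownian market with random coefficients, indirect
utility is concave in wealth even if the portfolio constraints are not convex. This holds
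for general increasing concave utilities with random income and endowment. Constraints may
be put on amounts or on proportions of wealth; in the second case, income must be
non-negative and the consumption constraint convex. We deduce that the value function is
the unique strong solution, in a natural class, of a degenerate fully nonlinear backward
stochastic PDE, which characterizes the optimal strategies. For this we need smooth
utilities, and either bounded constraints, or constraints on amounts together with two-sided
bounds on risk aversion and a convex consumption constraint that is bounded below. The
results cover two cases left open by Cheridito and Hu: exponential utility with non-negative
consumption and, for bounded proportions, logarithmic and power utility with a bounded
non-negative endowment.

\section{Introduction}

An investor with a random income consumes at a rate $k_t$ and trades in an incomplete market.
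Both activities are constrained, and the aim is to maximize
$$
\E\Big[\int_0^T u(t,k_t)\,dt+U(X_T)\Big],
$$
where $X_T$ is final wealth. The functions $u$ and $U$ are concave and increasing. They may
be random, so that $U$ can include an endowment $E$. If the constraints are convex, two
strategies can be averaged. Hence the value function $V(t,x)$ is concave in wealth, and this
is the starting point of both the duality and the PDE theory; see Cvitani\'c and Karatzas
\cite{CK}, Larsen and \v{Z}itkovi\'c \cite{LZ} and Zariphopoulou \cite{Zar}.

Round lots, minimal positions and limits on the number of assets are not convex. Hu et al.\
\cite{HIM} and Cheridito and Hu \cite{CH} solved problems with such constraints by means of
quadratic BSDEs; see also Nutz \cite{Nutz} and Hu et al.\ \cite{HLT}. These works rely on
preferences for which a scaling argument gives the dependence of $V$ on $x$ in advance.
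Section 5 of \cite{CH} notes that the method fails for exponential utility if consumption is
constrained, and for logarithmic and power utility if $E\neq0$. It asks for another
construction of the utility process.

Our main result is that concavity does not require convex portfolio constraints. Given two
strategies starting from $x_1<x_2$, an investor with intermediate wealth can reach the
corresponding average of their expected utilities by switching between the two portfolios.
The only property of the portfolio constraint that enters is stability under predictable
switching, which is part of the standing assumption of \cite{CH}. This is not a relaxation
effect. Fast switching creates extra variance, and in general $V$ is strictly smaller than
the value for the convexified constraints. The result is false in discrete time. If the
consumption constraint is convex, the same argument transfers lower bounds on absolute risk
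aversion to $V$ and, in the absence of income, lower bounds on relative risk aversion. For
unconstrained markets, bounds of this kind are due to Kramkov and S\^{\i}rbu \cite{KS}. The
idea of following three ordered paths until two of them meet comes from Hobson's proof
\cite{Hob} that option prices are convex in one-dimensional diffusion models. The new
ingredient is the rule that steers the middle path.

As a supremum of smooth functions, $V$ is also semiconvex, and so it has a bounded second
derivative on compact sets. From this we obtain an equation that takes the place of the BSDEs
of \cite{CH}. For constraints $C_t$, $P_t$ on amounts, and where $V_{xx}<0$, it reads
$$
-dV=\Big(\sup_{c\in C_t}\{u(t,c)-cV_x\}+e_tV_x
+\frac{V_{xx}}2\big({\rm dist}^2(\hat p,P_t)-|\hat p|^2\big)\Big)dt-\Psi\,dW,
\quad \hat p=-\frac{\Psi_x+\theta V_x}{V_{xx}} .
$$
Under either of the assumptions (H1), (H2) of Section \ref{sec:bellman} we prove existence and
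uniqueness of a solution for which all these derivatives are functions. Equations of this type
go back to Peng \cite{Peng}, who solved a semilinear case with additional non-degenerate noise.
Qiu \cite{Q1,Q2} developed a theory of viscosity solutions for the fully nonlinear case; such
solutions are not required to have the derivatives appearing in $\hat p$. For unconstrained
investors, Mania and Tevzadze \cite{MT1,MT2} derived the equation from regularity hypotheses
on $V$, which they verified for complete markets. Here the coefficients are merely measurable
in $(t,\omega)$, there is no additional noise, and nothing is assumed about $V$. We obtain a
necessary and sufficient condition for optimality and a construction of nearly optimal
strategies. We do not claim that the supremum is always attained.

Section \ref{sec:model} sets up the problem. Concavity and the bounds on risk aversion are
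proved in Section \ref{sec:conc}. Section \ref{sec:bellman} treats the Bellman equation, first
for bounded and then for unbounded constraints. Section \ref{sec:end} comments on the hypotheses.

\section{The model}\label{sec:model}

We use the market of \cite{CH}. Thus $W$ is an $n$-dimensional Brownian motion on $[0,T]$ with
augmented filtration $({\cal F}_t)$, and $\E_t$ denotes conditional expectation given
${\cal F}_t$. The market price of risk $\theta$ and the income rate $e$ are bounded and
predictable. A portfolio is described by its exposure $p\in\R^n$ to $W$ and earns
$p\,(dW+\theta\,dt)$. All amounts are expressed in time-$T$ money, which removes the constant
interest rate $r$. We consider two cases:
\begin{itemize}
\item[(A)] constraints on amounts: $I=\R$ and $g(x)=1$;
\item[(B)] constraints on proportions: $I=(0,\infty)$ and $g(x)=x$.
\end{itemize}
Let $C$ and $P$ be non-empty sets of predictable processes with values in $\R$ and $\R^n$.
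Incompleteness of the market is part of the constraint $P$. A strategy is a pair
$a=(c,p)\in C\times P$ with $\int_0^T(|c|+|p|^2)\,dt<\infty$ a.s. Started from $x\in I$ at time
$t$, it produces the consumption rate $k=g(X)c$ and the wealth
\begin{equation}\label{X}
dX_s=(e_s-g(X_s)c_s)\,ds+g(X_s)p_s\,(dW_s+\theta_s\,ds),\qquad X_t=x .
\end{equation}
A set of predictable processes is called {\bf stable} if with $b,b'$ it contains
$\lambda b+(1-\lambda)b'$ for every predictable $\{0,1\}$-valued $\lambda$. It is called
{\bf convex} if the same holds for $[0,1]$-valued $\lambda$.

\medskip\noindent
{\bf Standing assumption.} $C$ and $P$ are stable and closed under a.e.\ convergence. In case
(B), moreover, $e\ge0$ and $C$ is a convex set of non-negative processes.

\medskip
Let $P_t(\omega)$ be the closure of $\{p^j_t(\omega):j\ge1\}$, where $(p^j)$ is dense in $P$ for
convergence in measure. Pasting and passing to limits shows that $P$ consists exactly of the
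predictable selections of $P_t$. The sets $C_t$ are defined in the same way.

The utilities $u(t,\omega,\cdot)$ and $U(\omega,\cdot)$ map $\R$ to $[-\infty,\infty)$ and are
concave, non-decreasing and upper semicontinuous. They are jointly measurable, $u$ is
predictable and $U$ is ${\cal F}_T$-measurable. The objective of \cite{CH}, with utility function
$u_0$, corresponds to $u(t,k)=\alpha e^{-\beta t}u_0(e^{-r(T-t)}k)$ and
$U(x)=e^{-\beta T}u_0(x+E)$. Unlike in \cite{CH}, income in case (B) is not proportional to wealth.
We fix a non-increasing function $\varpi:I\to[0,\infty)$, which may be zero.

\begin{definition}
A strategy is admissible for $(t,x)$ if $\int_t^T|u(s,k_s)|\,ds+|U(X_T)|$ is integrable and
$\varpi(X)$ is of class {\rm (D)}. We put
$$
J(t,x,a)=\E_t\Big[\int_t^Tu(s,k_s)\,ds+U(X_T)\Big],\qquad
V(t,x)=\mathop{\rm ess\,sup}_{a\ {\rm admissible}}J(t,x,a).
$$
\end{definition}

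\section{Concavity and risk aversion}\label{sec:conc}

In this section, concavity of a random function means that the defining inequality holds a.s.\ for
every fixed choice of points.

\begin{theorem}\label{thmconc}
Let $x_1<x_2$, $\lambda\in(0,1)$ and $x=(1-\lambda)x_1+\lambda x_2$. If $a^i=(c^i,p^i)$ is
admissible for $(t,x_i)$, $i=1,2$, then there is a strategy $a=(c,p)$, admissible for $(t,x)$, with
$p_s\in\{p^1_s,p^2_s\}$ and
$$
J(t,x,a)\ge(1-\lambda)J(t,x_1,a^1)+\lambda J(t,x_2,a^2).
$$
In particular, $V(t,\cdot)$ is concave.
\end{theorem}

\begin{proof}
Let $X^i$ and $k^i$ be wealth and consumption under $a^i$, and let
$$
Y^i_s=\E_s\Big[\int_s^Tu(r,k^i_r)\,dr+U(X^i_T)\Big].
$$
These are It\^o processes of class (D). Put
$\sigma_j=\inf\{s\ge t:X^2_s-X^1_s\le1/j\}\wedge T$ and $\sigma=\lim_j\sigma_j$. On each interval
$[t,\sigma_j]$, let $\Phi(s,y)=\ell_s+m_sy$ be the line through $(X^1_s,Y^1_s)$ and $(X^2_s,Y^2_s)$.
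Then $\ell$ and $m$ are It\^o processes. Denote their drifts by $\dot\ell$, $\dot m$ and the
volatility of $m$ by $\zeta$. For any solution $X$ of \eqref{X}, the process
$\Phi(s,X_s)+\int_t^su(r,k_r)\,dr$ has drift $D_s(X_s,k_s,p_s)$, where
$$
D_s(y,k,p)=\dot\ell_s+\dot m_sy+m_s(e_s-k)+u(s,k)+g(y)\,p\,(m_s\theta_s+\zeta_s).
$$
For $X=X^i$ this process is a martingale. Therefore,
\begin{equation}\label{ends}
D(X^1,k^1,p^1)=D(X^2,k^2,p^2)=0\quad\mbox{a.e.}
\end{equation}

Let $p$ be whichever of $p^1,p^2$ gives the larger value of $p\,(m\theta+\zeta)$. This choice
does not depend on $y$. In case (A), let $c$ be whichever of $c^1,c^2$ gives the larger value of
$u(s,c)-mc$. Then $D(\cdot,c,p)$ is affine and, by \eqref{ends}, non-negative at $X^1$ and $X^2$. So it
is non-negative in between. In case (B), use the feedback
$$
k_s=(1-\lambda_s)k^1_s+\lambda_sk^2_s,\qquad\lambda_s=\frac{X_s-X^1_s}{X^2_s-X^1_s},
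$$
which makes \eqref{X} a linear equation. While $X$ lies between $X^1$ and $X^2$, the proportion
$c=k/X$ lies between $c^1$ and $c^2$. Moreover, since $D$ is jointly concave in $(y,k)$,
$$
D_s(X_s,k_s,p_s)\ge(1-\lambda_s)D_s(X^1_s,k^1_s,p_s)+\lambda_sD_s(X^2_s,k^2_s,p_s)\ge0 .
$$

Start from $x$ and apply this rule until
$\tau=\inf\{s\ge t:X_s\notin(X^1_s,X^2_s)\}\wedge\sigma$. The controls are dominated by those of
$a^1$ and $a^2$, so $X$ extends continuously to $\tau$. If $\tau<T$, then $X_\tau=X^i_\tau$ for some
$i$, and we follow $a^i$ from then on. If both indices qualify, we take one with the larger
$Y^i_\tau$. The resulting strategy $a$ belongs to $C\times P$. Its wealth and consumption always lie
between those of $a^1$ and $a^2$. Since $u$, $U$ and $\varpi$ are monotone, $a$ is admissible.

Put $Y_\tau=Y^i_\tau$ on $\{\tau<T\}$ and $Y_\tau=U(X_T)$ on $\{\tau=T\}$. With
$\tau_j=\tau\wedge\sigma_j$, we claim that
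\begin{equation}\label{exit}
\limsup_j\Phi(\tau_j,X_{\tau_j})\le Y_\tau .
\end{equation}
If $X^1_\tau<X^2_\tau$, then $\tau_j=\tau$ for large $j$. In this case \eqref{exit} is an equality on
$\{\tau<T\}$ and follows from the concavity of $U$ on $\{\tau=T\}$. If $X^1_\tau=X^2_\tau$, it follows
from $\Phi(s,X_s)\le Y^1_s\vee Y^2_s$. On $[t,\tau_j]$, the process
$\Phi(s,X_s)+\int_t^su(r,k_r)\,dr$ has non-negative drift, and $|\Phi(s,X_s)|\le|Y^1_s|+|Y^2_s|$. Hence it is a
submartingale, and uniform integrability together with \eqref{exit} gives
$$
\Phi(t,x)\le\E_t\Big[\int_t^\tau u(s,k_s)\,ds+Y_\tau\Big]=J(t,x,a).
$$
This is the asserted inequality.
\end{proof}

The construction can equally be started at a stopping time at which $X^1<X<X^2$.

\begin{example}\rm
In case (A), take $n=1$, $\theta=e=0$, $u=0$, $C=\{0\}$, $P_t=\{-1,1\}$ and a deterministic, strictly
concave $U$. Every wealth process is a Brownian motion. So $V(0,x)=\E\,U(x+W_T)$, which is less than
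the value $U(x)$ for $P_t=[-1,1]$.

Next, consider a one-period market in which one may hold zero or one unit of an asset with gain $2$
or $-1$, each with probability $1/2$. For $U(x)=x\wedge0$, the values at $x=-2,-1,0$ are
$-3/2,-1,0$. Thus concavity fails in discrete time.
\end{example}

For $\gamma>0$, let $\phi_\gamma(x)=-e^{-\gamma x}$ in case (A). In case (B), let
$\phi_\gamma(x)=x^{1-\gamma}/(1-\gamma)$ for $\gamma\ne1$ and $\phi_1=\log$. We say that a function on
$I$ has {\bf risk aversion at least} (at most) $\gamma$ if it is a concave (convex) function of
$\phi_\gamma$. For smooth increasing functions, this is a bound on absolute risk aversion in case (A)
and on relative risk aversion in case (B). As in \cite{CH}, let $h(t)=1/(1+T-t)$.

\begin{theorem}\label{thmra}
Assume that $C$ is convex and, in case {\rm (B)}, that $e=0$. If $u(s,\cdot)$ and $U$ have risk
aversion at least $\gamma$, then $V(t,\cdot)$ has risk aversion at least $\gamma h(t)$ in case
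{\rm (A)} and at least $\gamma$ in case {\rm (B)}. If they have risk aversion at most $\gamma'$ and
admissibility does not depend on $x$, then $V(t,\cdot)$ has risk aversion at most $\gamma'$.
\end{theorem}

\begin{proof}
Translations in case (A) and dilations in case (B) act affinely on $\phi_{\gamma'}$. So in the second
statement every $J(t,\cdot,a)$ is a convex function of $\phi_{\gamma'}$, and so is the supremum.

For the first statement, put $\gamma_s=\gamma h(s)$ in case (A), $\gamma_s=\gamma$ in case (B), and
$\phi(s,y)=\phi_{\gamma_s}(y)$. We repeat the previous proof with the curve
$\Phi(s,y)=\ell_s+m_s\phi(s,y)$ through the points $(X^i_s,Y^i_s)$. The drift becomes
$$
D=\dot\ell+\dot m\phi+me\phi_y-m\,(k\phi_y-\partial_s\phi)+u(s,k)
+g\phi_y\Big(p\,(m\theta+\zeta)-\frac{m\gamma_s}2|p|^2\Big).
$$
Choose $p\in\{p^1,p^2\}$ to maximize the last bracket, and regard $D$ as a function of
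$z=\phi(s,y)$ and $w=\phi_\gamma(k)$. The terms $e\phi_y$ and $g\phi_y$ are affine in $z$, and $u$ is
concave in $w$. Using $h'=h^2$, one finds that $k\phi_y-\partial_s\phi$ equals
$$
h\,|z|\log(z/w),\qquad(1-\gamma)z\,(w/z)^{1/(1-\gamma)},\qquad e^{w-z}
$$
in the exponential, power and logarithmic case, respectively. These functions are jointly convex.
Hence $D$ is concave in $(z,w)$ as long as $m\ge0$.

Define $\lambda_s$ and $k_s$ by
$$
\phi(s,X_s)=(1-\lambda_s)\phi(s,X^1_s)+\lambda_s\phi(s,X^2_s),\qquad
\phi_\gamma(k_s)=(1-\lambda_s)\phi_\gamma(k^1_s)+\lambda_s\phi_\gamma(k^2_s),
$$
where in case (B) values at $k=0$ are understood as limits. Then $c=k/g(X)$ lies between $c^1$ and
$c^2$. As a function of $\lambda_s$, the rate $k_s$ is convex with values between $k^1_s$ and $k^2_s$.
So its slope is at most $|k^1_s-k^2_s|/(\lambda_s\wedge(1-\lambda_s))$ in absolute value, and \eqref{X}
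has a unique solution up to $\tau$. By \eqref{ends} and concavity, $D\ge0$ along this solution while
$m\ge0$.

If $m\le0$ at some time before $\tau$, we change at the first such time to the construction of Theorem
\ref{thmconc}. At that moment $\Phi(s,\cdot)$ is convex, so it lies below the straight line used there.
The rest of the argument is unchanged and yields $J(t,x,a)\ge\Phi(t,x)$.
\end{proof}

\section{The Bellman equation}\label{sec:bellman}

Below, $K$ is a compact subinterval of $I$, and $L^q_\loc$ refers to the sets
$[0,T]\times\Omega\times K$. We write $\I(F)=\E\iint F\,dx\,dt$. The function $\chi\ge0$ is a smooth cutoff in
$x$, and $F^\eta$ is the mollification of $F$ in $x$ with a symmetric kernel of radius $\eta$. The
constants $M$ and $\kappa>0$ may change from line to line and, in local estimates, depend on $K$ or $\chi$.

For random fields $v$ and $\psi$, put
\begin{align*}
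A[v](t,x,c,p)&=u(t,gc)+(e_t-gc)v_x+g\,p\,(\psi_x+\theta_tv_x)+\tfrac12g^2|p|^2v_{xx},\\
H[v](t,x)&=\sup_{(c,p)\in C_t\times P_t}A[v](t,x,c,p),\qquad G[v]=H[v]-A[v]\ge0 .
\end{align*}
Where $v_{xx}<0$, the loss rate $G[v]$ vanishes exactly if $c$ maximizes $u(t,gc)-gcv_x$ over $C_t$
and $p$ is a nearest point of $P_t$ to $-(\psi_x+\theta v_x)/(gv_{xx})$. Consider the equation
\begin{equation}\label{HJB}
v(t,x)=U(x)+\int_t^TH[v](s,x)\,ds-\int_t^T\psi(s,x)\,dW_s .
\end{equation}

\begin{definition}
A strong solution consists of a continuous adapted field $v$ and a predictable field $\psi$ with
$v,v_x,v_{xx}\in L^\infty_\loc$, $\psi,\psi_x\in L^2_\loc$ and $H[v]\in L^1_\loc$, such that
\eqref{HJB} holds for almost every $x$. Derivatives are taken in the weak sense.
\end{definition}

A solution gives the utility process of the martingale method as follows.

\begin{lemma}\label{lemR}
Let $(v,\psi)$ be a strong solution, $t\le T$, and $a$ a strategy that is admissible for all $(t,x)$.
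Let $X^x$ be its wealth process. Then for almost every $x$,
$$
v(s,X^x_s)+\int_t^su(r,g(X^x_r)c_r)\,dr+\int_t^sG[v](r,X^x_r,a_r)\,dr,\qquad t\le s\le T,
$$
is a local martingale.
\end{lemma}

\begin{proof}
The It\^o--Wentzell formula applies locally to $v^\eta(s,X^x_s)$. The map $x\mapsto X^x_s$ is affine,
and its slope $\Gamma_s$ is positive and continuous in $s$. So there is a random compact $K'\subset I$ with
$$
\int_K|F(X^x_s)|\,dx\le(\min\Gamma)^{-1}\int_{K'}|F(y)|\,dy\quad\mbox{for all $F$ and $s$.}
$$
It follows that
$$
(1+|c|+|p|^2)\big(|v^\eta_x-v_x|+|v^\eta_{xx}-v_{xx}|\big)+|p||\psi^\eta_x-\psi_x|
+|H[v]^\eta-H[v]|+|\psi^\eta-\psi|^2,
$$
evaluated at $(s,X^x_s)$, tends to zero in $L^1(ds\,dx)$ on $[t,T]\times K$, almost surely. Along a
subsequence one can therefore pass to the limit in the formula for almost every $x$.
\end{proof}

\subsection{Bounded constraints}

Here $\varpi=0$. Put $\Lambda(x)=Le^{L|x|}$ in case (A) and $\Lambda(x)=L(x^L+x^{-L})$ in case (B).

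\medskip\noindent
{\bf (H1)} For some $L\ge1$, all elements of $C$ and $P$ are bounded by $L$. The functions $U$ and
$f(t,\cdot,c)=u(t,g(\cdot)c)$, $c\in C_t$, are $C^2$ on $I$. They and their first two derivatives are
bounded by $\Lambda$ in absolute value.

\medskip
In case (B) this includes logarithmic and power utility with bounded $e,E\ge0$ and
$C_t\subset[1/L,L]$. In case (A) neither constraint has to be convex.

\begin{theorem}\label{thmb}
Assume {\rm (H1)}. Then $V$ has a version which, together with a field $\Psi$, is a strong solution
of \eqref{HJB}. It is the only one bounded by a multiple of a power of $\Lambda$. For every admissible
strategy $a$,
\begin{equation}\label{loss}
V(0,x)-J(0,x,a)=\E\int_0^TG[V](t,X^x_t,a_t)\,dt\quad\mbox{for almost every }x .
\end{equation}
For every $x\in I$, the strategy $a$ is optimal for $(0,x)$ if and only if
\begin{equation}\label{opt}
\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_{x-\varepsilon}^{x+\varepsilon}
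\E\int_0^TG[V](t,X^y_t,a_t)\,dt\,dy=0 .
\end{equation}
\end{theorem}

\begin{proof}
\step{Step 1: estimates in space and time}
Equation \eqref{X} is linear with bounded coefficients. Hence
$\E_t\sup_s\Lambda(X_s)^j\le M_j\Lambda(x)^j$ for all $j$, and $\Gamma$ has bounded conditional moments.
So all strategies are admissible, and $J$, $J_x$, $J_{xx}$ are bounded by $M\Lambda$, uniformly in $a$. Thus
$V(t,\cdot)$ is locally Lipschitz and semiconvex. By Theorem \ref{thmconc} it is concave. Therefore,
\begin{equation}\label{C11}
|V|+|V_x|+|V_{xx}|\le M\quad\mbox{on }K .
\end{equation}
The family $\{J(t,y,a)\}_a$ is directed upwards and locally equi-Lipschitz in $y$. Pasting nearly
optimal strategies over a fine partition of $I$ gives the dynamic programming principle
\begin{equation}\label{DPP}
V(s,x)=\mathop{\rm ess\,sup}_a\E_s\Big[\int_s^tf(r,X_r,c_r)\,dr+V(t,X_t)\Big],\qquad s<t .
\end{equation}

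Let $t=s+\delta$ with $\delta$ small, $x\in K$ and $\xi=X_t-x$. Write $\Delta$ for increments from $s$
to $t$ at fixed $x$, and $\|\cdot\|_s$ for the conditional $L^2$ norm. Uniformly in $a$, we have
$\E_s|\xi|^j\le M_j\delta^{j/2}$ and
\begin{equation}\label{mom}
\begin{gathered}
\Big\|\xi-g(x)\int_s^tp\,dW\Big\|_s\le M\delta,\qquad
\E_s\xi^2=g(x)^2\,\E_s\int_s^t|p|^2dr+O(\delta^{3/2}),\\
\E_s\xi=\E_s\int_s^t\big(e-g(x)c+g(x)p\theta\big)dr+O(\delta^{3/2}).
\end{gathered}
\end{equation}
Expand
\begin{equation}\label{taylor}
V(t,x+\xi)-V(t,x)=V_x(s,x)\,\xi+\Delta V_x\,\xi+R .
\end{equation}
On $\{|\xi|\le\delta^{1/3}\}$ one has $|R|\le M\xi^2$. By the moment bounds, the complement contributes
$O(\delta^2)$ to $\E_s|R|$. So \eqref{DPP} gives
\begin{equation}\label{inc}
|\E_s\Delta V|\le M\delta+M\sqrt\delta\,\|\Delta V_x\|_s .
\end{equation}
Let ${\cal N}(t)=\E\int\chi^2V_x(t,x)^2dx$. Integration by parts yields
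$$
\E\int\chi^2|\Delta V_x|^2dx=\Delta{\cal N}+2\,\E\int(\chi^2V_x(s,\cdot))_x\,\E_s\Delta V\,dx .
$$
By \eqref{C11}, \eqref{inc} and Young's inequality, the last term is at most $M\delta$ plus half of the
left side. Summing over a dyadic partition of mesh $\delta$, we get
\begin{equation}\label{QV}
\sum\E\int\chi^2|\Delta V_x|^2dx\le M .
\end{equation}

\step{Step 2: $V$ is an It\^o field}
Let $b_\delta$ equal $-\E_s\Delta V/\delta$ on each interval $(s,t]$ of the partition. By \eqref{inc} and
\eqref{QV}, these predictable fields are bounded in $L^2_\loc$. A weak limit point $b$ satisfies
$V(s)=\E_s[U+\int_s^Tb\,dr]$ for dyadic $s$, and by \eqref{inc} for all $s$. Martingale representation in
$L^2(K)$ gives
$$
dV=-b\,dt+\Psi\,dW,\qquad\Psi\in L^2_\loc .
$$
In view of \eqref{C11}, this version of $V$ is continuous. Define $\Psi_\delta$ on each $(s,t]$ by
$V(t)-\E_sV(t)=\int_s^t\Psi_\delta\,dW$. Then
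$\I(\chi^2|\Psi_\delta-\Psi|^2)\le\delta\,\I(\chi^2b^2)$, and $\partial_x\Psi_\delta$ is bounded in
$L^2_\loc$ by \eqref{QV}. Hence $\Psi_x\in L^2_\loc$.

\step{Step 3: the increments of $V_x$}
Now let $s$ range over $[0,T-\delta]$, with $t=s+\delta$, and let $\I$ integrate over these $s$. Put
$$
\mu=\int_s^t\Psi_x\,dW,\qquad\nu=\Delta V_x-\mu=-\partial_x\int_s^tb\,dr .
$$
We claim that $\I(\chi^2\nu^2)=o(\delta)$. Write $\nu^2=\nu\Delta V_x-\nu\mu^\eta-\nu(\mu-\mu^\eta)$. After
integration by parts, the first term contributes at most
$M\delta\,\I(|(\chi^2\Delta V_x)_x|^2)^{1/2}$. This is $o(\delta)$ because translation in time is
continuous in $L^2$. In the same way, the second term contributes $O(\delta^{3/2})$ for fixed $\eta$. The
third contributes at most
$\frac12\I(\chi^2\nu^2)+\frac\delta2\|\chi(\Psi_x-\Psi^\eta_x)\|_{L^2}^2$. Letting $\delta\to0$ and then
$\eta\to0$ proves the claim.

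\step{Step 4: identification of the drift}
The field
$$
o_\delta(t,x)=\sup_{0<|y|\le\delta^{1/3}}
\Big|\frac{V(t,x+y)-V(t,x)-yV_x(t,x)}{y^2}-\frac{V_{xx}(t,x)}2\Big|
$$
is locally bounded and tends to zero a.e. By \eqref{mom},
$$
\Big|\E_s[\Delta V_x\,\xi]-g(x)\,\E_s\int_s^tp\,\Psi_x\,dr\Big|
\le M\sqrt\delta\,\|\nu\|_s+M\delta\|\Delta V_x\|_s .
$$
Insert this and the other estimates of \eqref{mom} into \eqref{taylor}. It follows that
$\E_s[\int_s^tf\,dr+V(t,X_t)-V(t,x)]$ differs from $\E_s\int_s^tA[V](r,x,a_r)\,dr$ by at most $M$ times
\begin{align*}
&\delta^{3/2}+\sqrt\delta\,\|\nu\|_s+\delta\,\big\||\Delta V_x|+|\Delta V_{xx}|+o_\delta(t,x)\big\|_s\\
&\qquad+\E_s\int_s^t\big(|V_x(r,x)-V_x(s,x)|+|V_{xx}(r,x)-V_{xx}(s,x)|\big)dr .
\end{align*}
This bound does not depend on $a$ and is $o(\delta)$ in $L^1_\loc$. Take the essential supremum over $a$.
By \eqref{DPP} and measurable selection, $\delta^{-1}\E_s\int_s^{s+\delta}(b-H[V])\,dr\to0$ in $L^1_\loc$.
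As $b-H[V]$ is predictable and in $L^2_\loc$, the same expression tends to $b-H[V]$. So $(V,\Psi)$ is a
strong solution.

The process $V(s,X_s)+\int f\,dr$ is of class (D). Hence Lemma \ref{lemR} gives \eqref{loss}. The left
side of \eqref{loss} is continuous in $x$, which gives \eqref{opt}.

\step{Step 5: uniqueness}
Let $(v,\psi)$ be a solution with the stated growth. Lemma \ref{lemR} and continuity in $x$ show that
$v\ge V$. It remains to prove $\E\,v(t,x)\le\E\,V(t,x)$. As in Krylov \cite{Kry}, we add a small noise.

Let $x$ be interior to $K$, and let $B$ be an independent one-dimensional Brownian motion on a product
extension. Choose a predictable maximizer $a^*(s,y)$ of $A[v^\eta](s,y,\cdot)$ and a grid $(t_j)$ of mesh
$\delta$ in $[t,T]$. Let $\hat X$ solve \eqref{X} with the additional term $\varepsilon g(\hat X)\,dB$,
where $\varepsilon\le1$, and with the control
\begin{equation}\label{near}
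a_s=a^*(s,\hat X_{t_j}),\qquad t_j<s\le t_{j+1}.
\end{equation}
After the exit time $\tau\le T$ of $\hat X$ from $K$, use any fixed strategy.

We first show that, for fields $F$ on the original space and with $M$ independent of $\delta,\eta,\varepsilon$,
\begin{equation}\label{kry}
\E\int_t^\tau|F(s,\hat X_s)|\,ds\le\frac M\varepsilon\,\I(1_KF^2)^{1/2}.
\end{equation}
Let $(\hat X',\tau')$ be built from the same $W$ and an independent copy of $B$. Up to $\tau\wedge\tau'$,
the difference $\hat X-\hat X'$ is bounded and has bounded drift. By Tanaka's formula, its expected local
times are bounded. Its quadratic variation grows at rate at least $\kappa\varepsilon^2$. For
$\pi_s=\p[\hat X_s\in\cdot\,,s<\tau\mid{\cal F}_T]$ and $z>0$, the occupation times formula thus gives
$$
\E\int_t^T\!\!\int\Big(\frac{\pi_s([y,y+z])}z\Big)^2dy\,ds
\le\frac1z\,\E\int_t^{\tau\wedge\tau'}1_{\{|\hat X-\hat X'|\le z\}}\,ds\le\frac M{\varepsilon^2}.
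$$
Letting $z\to0$ shows that $\pi$ has a density with the same $L^2$ bound. This proves \eqref{kry}.

The drift of $v^\eta(s,\hat X_s)+\int f\,dr$ is
$A[v^\eta]-H[v]^\eta+\frac12\varepsilon^2g^2v^\eta_{xx}$. On $K$, the function $A[v^\eta]$ is Lipschitz in
$y$, uniformly in the control, with a constant that is square-integrable in $(s,\omega)$. So replacing
$A[v^\eta](s,\hat X_s,a_s)$ by $H[v^\eta](s,\hat X_s)$ causes an error that vanishes in $L^1$ as
$\delta\to0$. Moreover, $H[v^\eta]-H[v]^\eta\to0$ in $L^2_\loc$. By \eqref{kry},
$$
\E\Big[v(\tau,\hat X_\tau)+\int_t^\tau f(s,\hat X_s,c_s)\,ds\Big]\ge\E\,v(t,x)-M\varepsilon^2-o(1)
$$
as first $\delta\to0$ and then $\eta\to0$.

Let $X$ solve \eqref{X} with the same control but without the noise. By the moment bounds, the left side
differs from the expected utility of $(X,a)$ by at most $M'(\varepsilon+\p[\tau<T]^{1/2})$, where $M'$ does
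not depend on $K$. For almost every fixed path of $B$, the control $a$ is an ordinary strategy. So this
expected utility is at most $\E\,V(t,x)$. Finally, $\p[\tau<T]\to0$ as $K\uparrow I$, uniformly in the
other parameters. Letting $\varepsilon\to0$ and then $K\uparrow I$ completes the proof.
\end{proof}

For $v=V$ and $t=0$, Step 5 shows that rule \eqref{near}, with a suitable fixed path of $B$, produces
strategies whose expected utility is arbitrarily close to $V(0,x)$.

\subsection{Unbounded constraints}

In case (A) we can allow the same portfolio constraints as \cite{CH}.

\medskip\noindent
{\bf (H2)} We are in case (A), $C\times P$ contains a bounded pair $\bar a=(\bar c,\bar p)$, and $C$ is
convex and bounded below by a constant. Moreover, $U(x)=u_0(x+E)$ with $E$ bounded and $u_0$ deterministic,
and $u(\cdot,0)$ is bounded. The functions $u_0$ and $u(t,\cdot)$ are $C^2$ on $\R$, strictly increasing, vanish
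at $+\infty$, and have risk aversion between two constants $0<\gamma\le\gamma'$.

\medskip
We take $\varpi=|u_0|$. Note that $\gamma|u_0|\le u_0'\le\gamma'|u_0|$. So admissibility does not depend on
$x$, bounded strategies are admissible, and $J$ is continuous in $x$.

\begin{theorem}\label{thmu}
Assume {\rm (H2)}. Then $V$ has a version which, together with a field $\Psi$, is a strong solution of
\eqref{HJB}. It is the only one such that $v_x$ and $-v_{xx}$ have positive deterministic lower bounds on
every $K$ and, for some constant $M$,
\begin{equation}\label{growth}
-M(1+|u_0|)\le v\le u_0/M .
\end{equation}
Moreover, $\gamma h(t)\le-V_{xx}/V_x\le\gamma'$, and formula \eqref{loss} and the optimality criterion
\eqref{opt} hold for all admissible strategies.
\end{theorem}

\begin{proof}
\step{Step 1: truncation}
For large $N$, restrict the constraints to $|c|,|p|\le N$. Let $(V^N,\Psi^N)$ be the solution from Theorem
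\ref{thmb} and $H^N$ its Hamiltonian. Then $V^N$ increases to a limit $\bar V\le V$. If $b$ is a large
constant, $S(t,x)=e^{-b(T-t)}u_0(x)$ satisfies
\begin{equation}\label{strict}
\partial_tS+(e-c+p\theta)S_x+\tfrac12|p|^2S_{xx}\le-\kappa(1+|p|^2)|u_0|
\end{equation}
for all $x\in\R$, $c\in C_t$ and $p\in\R^n$. Hence $\E_tU(X_T)\le u_0(x)/M$ for all bounded strategies. This
and $V^N\ge J(\cdot,\cdot,\bar a)$ give \eqref{growth} for $V^N$, uniformly in $N$. Since
$U(y+1)-U(y)\ge(1-e^{-\gamma})|U(y)|$, it also gives $V^N(t,x+1)-V^N(t,x)\ge\kappa|u_0(x)|$. By Theorem
\ref{thmra}, $\gamma h\le-V^N_{xx}/V^N_x\le\gamma'$. So $V^N_x$ and $-V^N_{xx}$ lie in $[\kappa,M]$ on $K$,
uniformly in $N$. All these bounds pass to $\bar V$.

\step{Step 2: $\bar V$ is continuous}
Let $\bar X$ be the wealth of $\bar a$ started from $(0,0)$. The processes
$V^N(t,x+\bar X_t)+\int_0^tu(s,\bar c_s)\,ds$ are continuous supermartingales that increase with $N$. Such a
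limit has c\`adl\`ag paths \cite[Theorem VI.18]{DM}. In a Brownian filtration, a supermartingale can only
jump downwards. By the bounds on $\bar V_x$, the field $\bar V$ is c\`adl\`ag in $t$, locally uniformly in
$x$, and $\bar V(t-,\cdot)\ge\bar V(t,\cdot)$.

For $y>0$, let $\bar V^*(t,y)=\sup_x(\bar V(t,x)-xy)$. By \eqref{growth}, $|\bar V^*|\le M(1+y^2)$, and
locally in $y$ the supremum can be restricted to a compact set. Let $Z={\cal E}(-\theta\cdot W)$. Bounded
strategies started from $(s,x)$ satisfy $\E_s[Z_tX_t]\le Z_sx+M\E_s\int_s^tZ\,dr$. Since $u\le0$,
\eqref{DPP} yields
$$
V^N(s,x)-xyZ_s\le\E_s\Big[\bar V^*(t,yZ_t)+My\int_s^tZ\,dr\Big].
$$
Taking suprema over $N$ and $x$, we see that $\bar V^*(t,yZ_t)+My\int_0^tZ\,dr$ is a c\`adl\`ag
submartingale. It can only jump upwards. So $\bar V^*(t-,\cdot)\le\bar V^*(t,\cdot)$, and by concavity,
$\bar V(t-,\cdot)\le\bar V(t,\cdot)$. Thus $\bar V$ is continuous. By Dini's theorem, $V^N\to\bar V$
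uniformly on $[0,T]\times K$, almost surely.

\step{Step 3: compactness}
It\^o's formula for the mollified fields gives, in the limit,
\begin{equation}\label{energy}
\I\big(\chi(|\Psi^N_x|^2+2V^N_{xx}H^N)\big)
=\E\int\chi\big(U_x^2-V^N_x(0,\cdot)^2\big)dx-2\,\I(\chi'V^N_xH^N).
\end{equation}
By \eqref{HJB}, $\I(\chi H^N)$ is bounded. Also $H^N\ge-M+\bar p\Psi^N_x$ on $K$. Hence
$\I(\chi|H^N|)\le M+M\I(\chi|\Psi^N_x|)$. With $\chi^2$ in place of $\chi$, \eqref{energy} gives
$\I(\chi^2|\Psi^N_x|^2)\le M+M\I(\chi|H^N|)$. So $\Psi^N_x$ is bounded in $L^2_\loc$ and $H^N$ in $L^1_\loc$.

It\^o's formula for $\int\chi(V^N)^2dx$ now bounds $\Psi^N$ in $L^2_\loc$. By \eqref{HJB} and the lower bound on
$H^N$, the random variables $\iint\chi|H^N|\,dx\,dt$ are then bounded in $L^2(\p)$. Therefore,
$$
\I(\chi|\Psi^N-\Psi^{N'}|^2)\le2\,\E\Big[\sup_{[0,T]\times{\rm supp}\,\chi}|V^N-V^{N'}|
\iint\chi|H^N-H^{N'}|\,dx\,dt\Big]\to0 .
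$$
So $\Psi^N\to\Psi$ in $L^2_\loc$ for some $\Psi$. Moreover, $\Psi^N_x\to\Psi_x$ weakly,
$V^N_x\to\bar V_x$ pointwise, and $V^N_{xx}\to\bar V_{xx}$ weakly$^*$.

\step{Step 4: the limit equation}
On $K$ one has $|H[\bar V]|\le M(1+|\Psi_x|^2)$, so $H[\bar V]\in L^1_\loc$. Insert into $H^N$ a maximizer
of $A[\bar V]$ over the constraints truncated at $N'\le N$. Letting $N\to\infty$ and then $N'\to\infty$ gives
\begin{equation}\label{liminf}
\liminf_N\I(\varphi H^N)\ge\I(\varphi H[\bar V])
\end{equation}
for all bounded fields $\varphi\ge0$ supported in some $K$.

For the converse we use Minty's monotonicity method \cite{Min}. Write $H^N=F^N(V^N_{xx},\Psi^N_x)$ and
$H[\bar V]=F(\bar V_{xx},\Psi_x)$, suppressing the other arguments. Then
\begin{equation}\label{mono}
|z-z'|^2+2(k-k')\big(F^N(k,z)-F^N(k',z')\big)\ge0 .
\end{equation}
Indeed, we may assume $k\ge k'$. If $p$ is a maximizer at $(k',z')$, the left side is at least
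$|z-z'+p(k-k')|^2$.

Let $k^N=((V^N_{xx})^\eta)^\eta$. Subtract from \eqref{energy} the corresponding identity for $(V^N)^\eta$,
and move the mollifier off $H^N$. Since $V^N_x$ is uniformly Lipschitz and $H^N$ is bounded in $L^1_\loc$,
$$
\big|\I\big(\chi(|\Psi^N_x|^2-|(\Psi^N_x)^\eta|^2+2(V^N_{xx}-k^N)H^N)\big)\big|\le M\eta
$$
uniformly in $N$. Combining this with \eqref{mono} at $(k',z')=(k^N+\varepsilon,\Psi_x)$ gives
\begin{align*}
2\varepsilon\,\I(\chi H^N)\le{}&M\eta+\I\big(\chi(|(\Psi^N_x)^\eta|^2-2\Psi^N_x\Psi_x+|\Psi_x|^2)\big)\\
&-2\,\I\big(\chi(V^N_{xx}-k^N-\varepsilon)F^N(k^N+\varepsilon,\Psi_x)\big).
\end{align*}
For small $\varepsilon>0$, we have $k^N+\varepsilon\le-\kappa/2$ on the support of $\chi$. So
$F^N(k^N+\varepsilon,\Psi_x)$ is dominated by $M(1+|\Psi_x|^2)$ and converges pointwise to
$F(((\bar V_{xx})^\eta)^\eta+\varepsilon,\Psi_x)$. Also $(\Psi^N_x)^\eta\to\Psi_x^\eta$ in $L^2_\loc$ by Step 3.
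Letting $N\to\infty$ and then $\eta\to0$, we obtain
$$
\limsup_N\I(\chi H^N)\le\I\big(\chi F(\bar V_{xx}+\varepsilon,\Psi_x)\big).
$$
As $\varepsilon\to0$, the right side tends to $\I(\chi H[\bar V])$. Now apply \eqref{liminf} to $\varphi$ and
to $\chi-\varphi$, where $0\le\varphi\le\chi$. It follows that $H^N\to H[\bar V]$ weakly in $L^1_\loc$.
Hence $(\bar V,\Psi)$ is a strong solution.

By Lemma \ref{lemR} and the class (D) condition, every strong solution satisfying \eqref{growth} dominates
$V$. Thus $\bar V=V$, and \eqref{loss} and \eqref{opt} follow as before.

\step{Step 5: a reduction of the uniqueness problem}
Let $(v,\psi)$ be another solution in the stated class. We have to show $v\le V$. Let $l$ be smooth and
non-decreasing, with $l=0$ on $(-\infty,0]$ and $l(x)=\log x$ for large $x$. Put
$\tilde S=\varepsilon_0S+\varepsilon_1l+M_0(T-t)$. Choose first $\varepsilon_0$ and then $\varepsilon_1$ small,
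and $M_0$ large. Then $\tilde S\ge v$, and $\tilde S$ satisfies \eqref{strict} with a smaller $\kappa$. Let
$V_\lambda=(1-\lambda)V+\lambda\tilde S$. Since $v\le V_1$, it suffices to find $\vartheta>0$ such that, for
all $\lambda\in(0,1]$,
$$
v\le V_{(1+\vartheta)\lambda}\quad\mbox{implies}\quad v\le V_\lambda .
$$
Assume the first inequality. From now on, $M$ does not depend on $K$, $\lambda$ or $\vartheta$. The field
$w=v-V_\lambda$ satisfies
\begin{equation}\label{small}
w\le M\vartheta\lambda|u_0|\quad\mbox{for }x\le1 .
\end{equation}
Let $\rho>0$ be smooth, equal to $e^{-2\gamma'x}$ for $x\le0$ and to $1$ for $x\ge1$. Fix $\varepsilon>0$.
By \eqref{small} and the growth of $l$, there is $K=[-R,R]$ such that $w/\rho\le\varepsilon/4$ for
$|x|\ge R$. Following Jensen \cite{Jen}, we add a linear tilt and put
$$
\hat w=\big(v^\eta-(1-\lambda)V^\eta-\lambda\tilde S\big)/\rho,\qquad
y=\hat w-qx-\varepsilon,\qquad m_t=\max_Ky^+(t,\cdot).
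$$
Here $|q|\le q_0\le\varepsilon/(4R)$. For small $\eta$, we have $y<0$ on $\partial K$ and $m_T=0$. Write
$dy=-f\,dt+\zeta\,dW$. The function $q\mapsto\max_Ky$ is convex, and the maximizer is unique where it is
differentiable. So for almost every $q$, the maximizer $\xi_t$ is unique for almost all $(t,\omega)$.

\step{Step 6: a maximum principle}
We claim that for such $q$ and every predictable $p$ with $\E\int|p|^2dt<\infty$,
\begin{equation}\label{max}
\E\,m_t^2\le\E\int_t^T1_{\{m_s>0\}}
\Big(2m_s\big(f-p\zeta_x-\tfrac12|p|^2y_{xx}\big)-|\zeta|^2\Big)(s,\xi_s)\,ds .
\end{equation}
Let $n_j=\|y^+\|_{L^j(K)}$ with $j\ge3$. Denote by $\langle\cdot\rangle$ and ${\rm Var}$ the mean and variance
under the density $(y^+/n_j)^j$. Apply It\^o's formula to $(\iota+n_j^j)^{2/j}$ and let $\iota\downarrow0$. The
drift of $n_j^2$ is zero where $n_j=0$, and elsewhere it equals
$$
n_j^2\Big(-2\langle f/y\rangle+(j-1){\rm Var}(\zeta/y)+|\langle\zeta/y\rangle|^2\Big).
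$$
Now $\langle y_x/y\rangle=0$ and ${\rm Var}((\zeta+py_x)/y)\ge0$. Integrating by parts, we get
$$
(j-1){\rm Var}(\zeta/y)\ge\big\langle(2p\zeta_x+|p|^2y_{xx})/y\big\rangle .
$$
On $\{m>0\}$, the measures $n_j\langle\,\cdot\,/y\rangle$ have bounded mass and converge to the unit mass at
$\xi$. So \eqref{max} follows by dominated convergence as $j\to\infty$.

\step{Step 7: conclusion}
Let $(c_s,p_s)$ maximize $A[v^\eta](s,\xi_s,\cdot)$. The lower bounds on $v_x$ and $-v_{xx}$ give
$|c|\le M_K$ and $|p|\le M_K(1+\sup_K|\psi^\eta_x|)$, with constants $M_K$ independent of $\eta$ and $q$.
Since $v$ is concave, $|c|\le M$ where $\xi\le1$. The error
$$
r_\eta=|H[v]^\eta-H[v^\eta]|+|H[V]^\eta-H[V^\eta]|
$$
tends to zero in $L^1_\loc$. Indeed, the Hamiltonian is continuous and of quadratic growth on the relevant
range, and $\psi^\eta_x$, $\Psi^\eta_x$ converge in $L^2_\loc$. By \eqref{strict} and $u\le0$, at the point $\xi$,
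$$
\rho f\le(e-c+p\theta)(\rho\hat w)_x+p(\rho\zeta)_x+\tfrac12|p|^2(\rho\hat w)_{xx}
-\lambda\kappa(1+|p|^2)|u_0|+r_\eta .
$$
If $m>0$, then $\hat w_x=q$ and $m\le\hat w$ at $\xi$. Therefore,
\begin{align*}
f-p\zeta_x-\tfrac12|p|^2y_{xx}\le{}&M1_{\{\xi\le1\}}\big((1+|p|^2)\hat w+|p||\zeta|\big)\\
&+(1+|p|^2)\big(M_K|q|-\lambda\kappa|u_0|/\rho\big)+r_\eta/\rho .
\end{align*}
Next, $2mM|p||\zeta|\le|\zeta|^2+M^2m\hat w|p|^2$. By \eqref{small},
$\hat w\le2M\vartheta\lambda|u_0|/\rho$ on $\{\xi\le1\}$ for small $\eta$. Choose $\vartheta$ small,
independently of $\lambda$ and $\varepsilon$, and then $q_0$ small. The integrand in \eqref{max} is then at most
$M_K1_{\{m_s>0\}}r_\eta(s,\xi_s)$.

Finally, integrate over $q$. On $\{m>0\}$ one has $q=\hat w_x(s,\xi_s)$, and $\hat w_x$ is Lipschitz on $K$
uniformly in $\eta$. A change of variables gives
$$
\int_{-q_0}^{q_0}\E\,m_t^2\,dq\le M_K\,\I(1_Kr_\eta)\to0\quad\mbox{as }\eta\to0 .
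$$
Hence $w/\rho\le5\varepsilon/4$ on $K$, and so everywhere. As $\varepsilon$ was arbitrary, $v\le V_\lambda$.
\end{proof}

\begin{example}\rm
Let $u(t,x)=U(x)=-e^{-x}$, $C_t=[0,\infty)$, $P_t=\{0\}$, and suppose there is no income. Then
$$
V(t,x)=-(T-t)-e^{-x}\ \mbox{ for }x\le0,\qquad V(t,x)=-e^{-h(t)x}/h(t)\ \mbox{ for }x\ge0 .
$$
So both bounds on risk aversion in Theorem \ref{thmu} are attained, and $V$ is not $C^2$. Started from
$x=0$, the optimal wealth stays at the point where $V_{xx}$ jumps. This is why \eqref{opt} contains an
average over the initial wealth.
\end{example}

\section{Conclusion}\label{sec:end}

With continuous trading and continuous prices, non-convex portfolio constraints do not make a risk averse
investor want to gamble: by Theorem \ref{thmconc}, an independent fair lottery on initial wealth never raises
the value. The proof uses that wealth is one-dimensional and continuous, and that the best portfolio for a
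linear value function does not depend on wealth. It does not use closedness of the constraints. For
constraints on proportions, the best consumption for a linear value function does depend on wealth. This is
why we took $C$ convex in case (B).

Equation \eqref{HJB} provides the utility process $V(t,X_t)+\int_0^tu(s,k_s)\,ds$ in situations where no
scaling is available. Some restrictions remain. In case (B) we solved the equation only for bounded
proportions. With income or endowment we have no strictly positive lower bound on risk aversion there, and the
proof of Theorem \ref{thmu} depends on one. The same obstacle arises in case (A) if $P$ is unbounded and $C$
is not convex. Finally, the maximizer of $A[V]$ is in general discontinuous in wealth, and we have not shown
that the associated feedback equation has an adapted solution. Our results identify the value, characterize
the optimal strategies and construct nearly optimal ones, but they do not settle when the value is attained.

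\begin{thebibliography}{99}
\bibitem{CH} P. Cheridito and Y. Hu (2011). Optimal consumption and investment in incomplete markets with
general constraints. {\it Stoch. Dyn.} 11. arXiv:1010.0080.
\bibitem{CK} J. Cvitani\'c and I. Karatzas (1992). Convex duality in constrained portfolio optimization.
{\it Ann. Appl. Probab.} 2.
\bibitem{DM} C. Dellacherie and P.-A. Meyer (1982). {\it Probabilities and Potential B}. North-Holland.
\bibitem{Hob} D. Hobson (1998). Volatility misspecification, option pricing and superreplication via
coupling. {\it Ann. Appl. Probab.} 8.
\bibitem{HIM} Y. Hu, P. Imkeller and M. M\"uller (2005). Utility maximization in incomplete markets.
{\it Ann. Appl. Probab.} 15.
\bibitem{HLT} Y. Hu, G. Liang and S. Tang. Utility maximization in constrained and unbounded financial
markets: applications to indifference valuation, regime switching, consumption and Epstein--Zin recursive
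utility. arXiv:1707.00199.
\bibitem{Jen} R. Jensen (1988). The maximum principle for viscosity solutions of fully nonlinear second order
partial differential equations. {\it Arch. Rational Mech. Anal.} 101.
\bibitem{KS} D. Kramkov and M. S\^{\i}rbu (2006). On the two-times differentiability of the value functions in
the problem of optimal investment in incomplete markets. {\it Ann. Appl. Probab.} 16.
\bibitem{Kry} N. V. Krylov (1980). {\it Controlled Diffusion Processes}. Springer.
\bibitem{LZ} K. Larsen and G. \v{Z}itkovi\'c (2013). On utility maximization under convex portfolio
constraints. {\it Ann. Appl. Probab.} 23.
\bibitem{MT1} M. Mania and R. Tevzadze. Backward stochastic PDEs related to the utility maximization problem.
arXiv:0806.0240.
\bibitem{MT2} M. Mania and R. Tevzadze. On regularity of primal and dual dynamic value functions related to
investment problem. arXiv:1604.00525.
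\bibitem{Min} G. J. Minty (1962). Monotone (nonlinear) operators in Hilbert space. {\it Duke Math. J.} 29.
\bibitem{Nutz} M. Nutz (2012). The Bellman equation for power utility maximization with semimartingales.
{\it Ann. Appl. Probab.} 22.
\bibitem{Peng} S. Peng (1992). Stochastic Hamilton--Jacobi--Bellman equations. {\it SIAM J. Control Optim.} 30.
\bibitem{Q1} J. Qiu (2018). Viscosity solutions of stochastic Hamilton--Jacobi--Bellman equations.
{\it SIAM J. Control Optim.} 56.
\bibitem{Q2} J. Qiu (2026). Existence and uniqueness of viscosity solutions for stochastic
Hamilton--Jacobi--Bellman equations. arXiv:2610.10806.
\bibitem{Zar} T. Zariphopoulou (1994). Consumption-investment models with constraints.
{\it SIAM J. Control Optim.} 32.
\end{thebibliography}

\end{document}
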